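\documentclass[11pt, peerreview]{IEEEtran}

\usepackage[fleqn]{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\bvec}[1]{\boldsymbol{#1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{On Zero Error Codes near the Sphere Packing Bound for Limited Magnitude Error Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A limited magnitude error channel adds to each transmitted $d$-tuple an unknown vector from an error region $K$.
If $K$ tiles, as it does for a single nearest neighbor error, perfect codes attain the sphere packing bound.
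This paper proves two partial converses.
First, let $K \subset \R^d$, $d \ge 2$, be a convex body, and let $\delta_k(K)$ be the largest fraction of the sphere packing bound that zero error codes of length $k$ attain over large alphabets. This is the translative packing density of $K^k$.
If the facets of $K$ do not cover almost all of its boundary, then $\delta_k(K) \to 0$.
If the boundary contains a positively curved $C^2$ piece, then $\delta_k(K) \le 2\exp(-c\,k^{(d-1)/(d+3)})$ with $c=c(K)>0$.
This includes the Euclidean ball, for which the Lov\'asz type bound coincides with the sphere packing bound at every length.
Second, let $K$ be any finite set or convex body.
If at every length a bounded number of zero error codes can together produce every output word, then $K$ tiles.
Consequently, a zero error finite state trellis over $\Z_q^d$ can attain the sphere packing rate if and only if a perfect code exists.
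Neither result decides whether the zero error capacity itself lies below the sphere packing rate.
\end{abstract}

%=================
\section{Introduction}
%=================

Shannon~\cite{shannon1956} asked how many messages can be sent through $k$ uses of a noisy channel when no decoding error is allowed.
The exponential growth rate of this number is the {\em zero error capacity}.
He bounded it from below by the best code of length one, and from above by a Linear Programming (LP) problem.
Lov\'asz~\cite{lovasz1979} later gave a stronger upper bound based on positive semidefinite matrices.

Nakano and Wadayama~\cite{nakano2017} applied Shannon's two bounds to the Nearest Neighbor Error (NNE) channel.
A symbol of this channel consists of $d$ cells with $n$ levels each, and at most one cell moves to an adjacent level.
They showed that the zero error capacity is $\log_2(n^d/(2d+1)) + \mathcal{O}(n^{-1})$ for fixed $d$.
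The main term is the {\em sphere packing rate}: the logarithm of the alphabet size divided by the number of error patterns.
It is achievable because the error patterns tile $\Z^d$, that is, because perfect Lee codes of radius one exist.

Most error regions $K$ do not tile.
Errors of bounded energy form a Euclidean ball.
Several nearest neighbor errors form a Lee sphere, which does not tile when $d \ge 3$ and the radius is large~\cite{golomb1970,horak2018};
the recent preprint~\cite{chen2026} extends this to every radius at least two.
It is therefore natural to ask whether long codes can take the place of a missing perfect code.
They can if a small error probability is tolerated.
Indeed, a random code whose size is $\varepsilon$ times the sphere packing bound has error probability at most $\varepsilon$, whatever its length.

For zero error codes, the question concerns the density $\delta_k(K)$ of the best packing by translates of $K^k$.
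Products and slices of packings give
\begin{align*}
	\delta_1(K)^k \le \delta_k(K) \le \delta_1(K).
\end{align*}
For a convex body $K$, the counterpart of the Lov\'asz bound is $\delta_k(K) \le (\vol(K)/\int f)^k$,
where $f$ is a continuous positive definite function supported in $K-K$ with $f(0)=1$ and $\int f>0$.
Maximizing $\int f$ is known as Tur\'an's problem.
When the maximum exceeds $\vol(K)$, the density decays exponentially.
This happens for every body that is not centrally symmetric and, according to recent work reported in~\cite{triangle2027}, for some symmetric ones.
For the ball, however, the maximum equals $\vol(K)$~\cite{siegel1935,kolountzakis2003}, and the same is true of all its Cartesian powers~\cite{kolountzakis2025}.
The method then yields only $\delta_k \le 1$.
Kolountzakis, Lev and Matolcsi~\cite{kolountzakis2025} showed that Delsarte's bound is below one for every convex body that does not tile, but their theorem gives no decay in $k$.
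We know of no earlier proof that $\delta_k \to 0$ for the disc.

In this paper, we will prove two converses.
The main one (Theorem~\ref{the:main}) concerns convex bodies in dimension $d \ge 2$.
It shows that $\delta_k(K) \to 0$ unless the facets of $K$ cover almost all of its boundary, and that
\begin{align*}
	\delta_k(K) \le 2\exp\bigl(-c\,k^{(d-1)/(d+3)}\bigr)
\end{align*}
when a part of the boundary is positively curved.
For such regions, zero error codes of length $k$ fall short of the sphere packing bound by a number of bits that grows at least like a power of $k$, whereas codes with a fixed error probability lose a constant number of bits.
The second converse (Theorem~\ref{the:cover}) holds for every finite set and every convex body, including the Lee spheres, but it asks more of the codes.
It shows that $K$ tiles if a bounded number of zero error codes cover the output space at every length.
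This settles the question for finite state trellises over $\Z_q^d$.
We do not obtain exponential decay, so the zero error capacity of these channels remains undetermined.

The first proof enlarges the error region, as in Blichfeldt's method~\cite{blichfeldt1929}, and uses the standard device of drawing two codewords independently from the decoding list.
Its key step is an estimate for a single channel use that holds for every input distribution, so that no positive definiteness is needed to pass to $k$ uses.
The second proof uses minimal idempotent ultrafilters, as in the algebraic proofs of the Hales--Jewett theorem~\cite{hindman2012}.
It was suggested by the groups that arise in the theory of unambiguous automata~\cite{berstel2010}.

The rest of the paper is organized as follows.
Section II collects definitions and known facts.
Section III defines the multilevel channel, proves the two converses, and expresses the first of them in terms of the confusion graph.
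Section IV concludes the paper.

%=================
\section{Preliminaries}
%=================

This section fixes the notation.
Lebesgue measure on $\R^d$ is denoted by $\vol$, and $(d-1)$-dimensional measure is called {\em area}.
The value of $\I[\,\cdot\,]$ is one if the condition in brackets holds and zero otherwise.

%------------------------------------------------------------------------
\subsection{Zero error codes}
%------------------------------------------------------------------------

The alphabet $\A$ is one of the groups $\Z_q^d$, $\Z^d$ and $\R^d$.

\begin{Definition}
	An {\em error region} in $\Z_q^d$ or $\Z^d$ is a nonempty finite subset $K$, and we put $K^\circ = K$.
	An error region in $\R^d$ is a convex body $K$, i.e., a compact convex set with nonempty interior $K^\circ$.
\end{Definition}

\begin{Definition}
	Two symbols $x, x' \in \A$ are {\em separated}, written $x \perp x'$, if $(x+K^\circ) \cap (x'+K^\circ) = \emptyset$.
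	A set $C \subset \A^k$ is a {\em zero error code} of length $k$ for $K$ if any two distinct words $\bvec{x}, \bvec{x}' \in C$ satisfy $x_i \perp x'_i$ for some $i$.
	The {\em output set} of $C$ is $C + K^k$.
\end{Definition}

For a channel with finitely many inputs, the {\em confusion graph} $G$ joins two distinct inputs when they have a common possible output.
The largest size of a zero error code of length $k$ is the independence number $\alpha(G^k)$ of the $k$-th strong power of $G$.
The zero error capacity is $\lim_{k} k^{-1}\log_2\alpha(G^k)$.

%------------------------------------------------------------------------
\subsection{Perfect codes and packing density}
%------------------------------------------------------------------------

\begin{Definition}
	A {\em perfect code} is a zero error code of length one whose output set is $\A$.
	If a perfect code exists, we say that $K$ {\em tiles}.
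\end{Definition}

\begin{Definition}
	For a convex body $K$, let $M_k(L)$ be the largest size of a zero error code contained in $[0,L]^{dk}$.
	The {\em packing density} of $K^k$ is
	\begin{align*}
		\delta_k(K) = \limsup_{L \to \infty} \frac{M_k(L)\vol(K)^k}{L^{dk}}.
	\end{align*}
\end{Definition}

The sets $\bvec{x}+K^k$, $\bvec{x} \in C$, have disjoint interiors.
Hence $M_k(L)$ is finite and $\delta_k(K) \le 1$, which is the sphere packing bound.
If $K$ tiles, then $\delta_k(K) = 1$ for all $k$.

%------------------------------------------------------------------------
\subsection{Facets and curved points}
%------------------------------------------------------------------------

\begin{Definition}
	A {\em facet} of a convex body $K$ is a $(d-1)$-dimensional intersection of $K$ with a supporting hyperplane.
	A point $z \in \partial K$ is {\em curved} if there are Euclidean balls $B_1 \subset K \subset B_2$ of positive radii whose boundaries both contain $z$.
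\end{Definition}

A convex body has at most countably many facets.
Every point of an open $C^2$ piece of $\partial K$ with positive Gauss curvature is curved.
For example, on the $\ell_p$ ball with $1<p<\infty$, every boundary point without a zero coordinate is curved.

%------------------------------------------------------------------------
\subsection{Ultrafilters on words}
%------------------------------------------------------------------------

The facts in this subsection are needed only in Section~\ref{sec:cover}.
Let $W$ be the semigroup of nonempty finite words over a set $Y$, and let $\beta W$ be the set of ultrafilters on $W$.
A word is identified with its principal ultrafilter.
For $p \in \beta W$, we write $\forall^p w\; P(w)$ if $\{w \mid P(w)\} \in p$.
The product $pr$ of $p, r \in \beta W$ is defined by
\begin{align*}
	\forall^{pr} v\; P(v) \iff \forall^p w\; \forall^r w'\; P(ww').
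\end{align*}

\begin{Theorem}{\cite[Chapters 1, 2 and 4]{hindman2012}}\label{the:idempotent}
	This product is associative.
	There exists $e \in \beta W$ such that $ee = e$ and $e(\beta W)e$ is a group with identity $e$.
\end{Theorem}

%===================================
\section{Converse theorems for limited magnitude error channels}
%===================================

We begin with the channel model.
We then prove the upper bound for curved error regions and the converse for arbitrary ones.

%------------------------------------------------------------------------
\subsection{Limited magnitude error channel}
%------------------------------------------------------------------------

\begin{Definition}
	Let $K \subset \R^d$ be a convex body with $0 \in K^\circ$, let $r>0$, and put $S = rK \cap \Z^d$.
	The {\em $(K,r,n)$-channel} has input alphabet $\{0,1,\dots,n-1\}^d$, and the possible outputs for an input $x$ are the points of $x+S$.
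\end{Definition}

If $K$ is the unit $\ell_1$ ball and $r=1$, the confusion graph is that of the NNE channel in~\cite{nakano2017}.
If $K$ is the Euclidean unit ball, the channel allows every error of energy at most $r^2$.
We first work with the continuous model and return to finite alphabets in Section~\ref{sec:expression}.

%------------------------------------------------------------------------
\subsection{Upper bound for curved error regions}\label{sec:upper}
%------------------------------------------------------------------------

Throughout this subsection, $K \subset \R^d$ is a convex body and $d \ge 2$.
The plan is to show that a zero error code for $K$ can still be decoded, with probability at least $1/2$, when the errors are uniform on a slightly larger region $N$.
The relation $\perp$ always refers to $K$.

\begin{Definition}\label{def:conflict}
	Let $N \subset \R^d$ be a bounded Borel set of positive volume.
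	For a finitely supported function $p : \R^d \to [0,\infty)$, put $\|p\| = \sum_x p(x)$ and
	\begin{align*}
		g_p(y) &= \sum_{x} p(x)\, \I[y \in x+N],\\
		h_p(y) &= \sum_{x \perp x'} p(x)p(x')\, \I[y \in x+N]\, \I[y \in x'+N],
	\end{align*}
	where the second sum runs over ordered pairs.
	The {\em conflict rate} $\rho(N)$ is the smallest number such that
	\begin{align*}
		\int_{\{g_p>0\}} \frac{h_p(y)}{g_p(y)}\, dy \le \rho(N) \vol(N)\, \|p\|
	\end{align*}
	holds for every such $p$.
\end{Definition}

The conflict rate has the following meaning.
Send a symbol with distribution proportional to $p$, add an error that is uniform on $N$, and draw a second symbol from the posterior distribution.
Then $\rho(N)$ is the supremum over $p$ of the probability that the two symbols are separated.
The first lemma turns this one-letter quantity into a bound for long codes.

\begin{Lemma}\label{lem:list}
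	Assume that $N \subset [-D/2,D/2]^d$ and $k\rho(N) \le 1/2$.
	Then every zero error code $C \subset [0,L]^{dk}$ for $K$ satisfies
	\begin{align*}
		\abs{C} \le \frac{2(L+D)^{dk}}{\vol(N)^k}.
	\end{align*}
\end{Lemma}

\begin{proof}
	For $\bvec{y} \in (\R^d)^k$, call $\{\bvec{x} \in C \mid \bvec{y} \in \bvec{x}+N^k\}$ the list of $\bvec{y}$, and let $\ell(\bvec{y})$ be its size.
	Let $m_i(\bvec{y})$ be the number of ordered pairs $(\bvec{x},\bvec{x}')$ in the list with $x_i \perp x'_i$.
	Since $C$ is a zero error code, we have $\ell(\ell-1) \le \sum_i m_i$, and hence
	\begin{align*}
		\ell(\bvec{y}) \le 1 + \sum_{i=1}^k \frac{m_i(\bvec{y})}{\ell(\bvec{y})} \qquad \text{whenever $\ell(\bvec{y})>0$}.
	\end{align*}
	The set $\{\ell>0\}$ lies in a cube of side $L+D$. Integrating over this set gives
	\begin{align}\label{eq:list}
		\abs{C}\vol(N)^k \le (L+D)^{dk} + \sum_{i=1}^k \int_{\{\ell>0\}} \frac{m_i}{\ell}\, d\bvec{y}.
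	\end{align}
	Fix $i$ and all $y_j$ with $j \ne i$, and define
	\begin{align*}
		p(x) = \abs{\{\bvec{x} \in C \mid x_i = x,\ y_j \in x_j+N \text{ for all } j \ne i\}}.
	\end{align*}
	The function $p$ does not depend on $y_i$, and we have $\ell(\bvec{y}) = g_p(y_i)$ and $m_i(\bvec{y}) = h_p(y_i)$.
	The integral of $m_i/\ell$ over $y_i$ is therefore at most $\rho(N)\vol(N)\|p\|$.
	The integral of $\|p\|$ over the remaining variables equals $\abs{C}\vol(N)^{k-1}$.
	Thus the sum in (\ref{eq:list}) is at most $k\rho(N)\abs{C}\vol(N)^k$, which is at most half of the left side.
\end{proof}

It remains to find a region $N$ whose gain in volume over $K$ is much larger than its conflict rate.
We obtain it by attaching a thin collar to a part of the boundary.

\begin{Definition}
	A {\em patch} is a triple $(E,u,s)$, where $E \subset \partial K$ is a compact set of positive area, $u$ is a unit vector, $s>0$, and $E-su \subset K^\circ$.
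	For $0<\gamma\le 1$, the {\em collar} and the {\em enlarged region} are
	\begin{align*}
		\Sigma_\gamma = \{z+tu \mid z \in E,\ 0<t\le\gamma\}, \qquad N_\gamma = K \cup \Sigma_\gamma.
	\end{align*}
	Let $\pi$ be the orthogonal projection onto $u^\perp$, and let $a$ be the area of $\pi(E)$.
	The {\em flatness} of the patch is the function
	\begin{align*}
		\omega(t) = \sup_H\, \operatorname{area}\bigl(\pi\{z \in E \mid \operatorname{dist}(z,H) \le t\}\bigr),
	\end{align*}
	where $H$ runs over the supporting hyperplanes of $K$.
\end{Definition}

\begin{Lemma}\label{lem:patch}
	Every Borel subset of $\partial K$ of positive area contains the set $E$ of some patch.
	Every patch has the following properties.
	\begin{enumerate}
		\item A line parallel to $u$ meets $E$ at most once, and hence meets $\Sigma_\gamma$ in a set of length at most $\gamma$.
		\item We have $a>0$ and $\vol(N_\gamma) = \vol(K)+a\gamma$.
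		\item If $y \in \Sigma_\gamma$ and $0 \le t \le s$, then $y-tu \in N_\gamma$.
	\end{enumerate}
\end{Lemma}

\begin{proof}
	Fix $o \in K^\circ$. For $z_0 \in \partial K$, write $z_0-o = su$ with $\abs{u}=1$ and $s>0$.
	Then $z-su \in K^\circ$ for all $z$ in a neighborhood of $z_0$.
	Finitely many such neighborhoods cover $\partial K$.
	One of them meets the given set in positive area, and we take for $E$ a compact subset of this intersection that has positive area.

	Now consider any patch, and let $z \in E$ and $t>0$.
	If $z+tu \in K$, then $z$ lies strictly between the interior point $z-su$ and a point of $K$, so $z \in K^\circ$. This is impossible.
	Property 1 follows, and so does $\Sigma_\gamma \cap K = \emptyset$, which gives the volume formula.
	The set $E$ lies on the graph of a concave function on $\pi(K)$, above the compact subset $\pi(E)$ of the interior of $\pi(K)$.
	A concave function is Lipschitz on such a subset. Since $E$ has positive area, we get $a>0$.
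	Finally, let $y = z+t_0u$ with $z \in E$ and $0<t_0\le\gamma$.
	If $t<t_0$, then $y-tu \in \Sigma_\gamma$. Otherwise $y-tu$ lies on the segment from $z$ to $z-su$, which is contained in $K$.
\end{proof}

The next lemma controls the numerator in the conflict rate.

\begin{Lemma}\label{lem:overlap}
	If $x \perp x'$, then $\vol\bigl((x+\Sigma_\gamma) \cap (x'+N_\gamma)\bigr) \le \gamma\,\omega(2\gamma)$.
\end{Lemma}

\begin{proof}
	We may assume $x=0$.
	The bodies $K$ and $x'+K$ have disjoint interiors, so some supporting hyperplane $H$ of $K$ separates them.
	Suppose that $z+tu \in x'+N_\gamma$, where $z \in E$ and $0<t\le\gamma$.
	Then $z$ is within distance $2\gamma$ of $x'+K$, and therefore within distance $2\gamma$ of $H$.
	The claim follows from Fubini's theorem along the lines parallel to $u$.
\end{proof}

The denominator $g_p$ has no pointwise lower bound, because $p$ is arbitrary.
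The following lemma shows that the collars carry little mass at the places where $g_p$ is small.
From now on, $g_p$ and $h_p$ refer to $N = N_\gamma$, and we put
\begin{align*}
	\sigma_p(y) = \sum_x p(x)\,\I[y \in x+\Sigma_\gamma].
\end{align*}

\begin{Lemma}\label{lem:valley}
	Let $T$ be a cube of side $s$ with an edge parallel to $u$. For every $p$ and every $\lambda>0$,
	\begin{align*}
		\int_{T \cap \{g_p \le \lambda\}} \sigma_p(y)\, dy \le s^{d-1}\gamma\lambda.
	\end{align*}
\end{Lemma}

\begin{proof}
	Let $J$ be the intersection of $T$ with a line parallel to $u$, and let $J_\lambda = J \cap \{g_p \le \lambda\}$.
	By Fubini's theorem, it suffices to show that the integral of $\sigma_p$ over $J_\lambda$ is at most $\gamma\lambda$.

	Let $X$ be the finite set of those $x$ with $p(x)>0$ for which $x+\Sigma_\gamma$ meets $J_\lambda$.
	We may assume $X \ne \emptyset$.
	Choose a point $y_x \in (x+\Sigma_\gamma) \cap J_\lambda$ for each $x \in X$, and let $y^*$ be the chosen point with the smallest inner product with $u$.
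	For every $x \in X$, we have $y^* = y_x-tu$ with $0 \le t \le s$.
	Property 3 of Lemma~\ref{lem:patch} gives $y^* \in x+N_\gamma$. Therefore
	\begin{align*}
		\sum_{x \in X} p(x) \le g_p(y^*) \le \lambda.
	\end{align*}
	By property 1, each $x \in X$ contributes at most $\gamma p(x)$ to the integral, and no other $x$ contributes.
\end{proof}

Combining the last two lemmas gives the key estimate.

\begin{Lemma}\label{lem:conflict}
	For every patch there is a constant $B$ such that
	\begin{align*}
		\rho(N_\gamma) \le B\,\gamma\sqrt{\omega(2\gamma)} \qquad \text{for all } 0<\gamma\le 1.
	\end{align*}
\end{Lemma}

\begin{proof}
	Fix $p$ and define
	\begin{align*}
		b(y) = \sum_{x \perp x'} p(x)p(x')\,\I[y \in x+\Sigma_\gamma]\,\I[y \in x'+N_\gamma].
	\end{align*}
	If $x \perp x'$, then $(x+K) \cap (x'+K)$ has volume zero.
	So almost every point of $(x+N_\gamma) \cap (x'+N_\gamma)$ lies in one of the two collars, and $h_p \le 2b$ almost everywhere.
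	Dropping the condition $x \perp x'$ gives $b \le \sigma_p g_p$.

	Partition $\R^d$ into a grid of cubes $T$ of side $s$ with an edge parallel to $u$.
	Let $Q_T$ be the sum of $p(x)$ over those $x$ for which $x+N_\gamma$ meets $T$.
	A translate of the bounded set $N_1 \supset N_\gamma$ meets at most $B_0$ cubes, where $B_0$ depends only on $K$ and the patch. Hence
	\begin{align}\label{eq:cubes}
		\sum_T Q_T \le B_0\|p\|.
	\end{align}
	Lemma~\ref{lem:overlap} gives $\int_T b \le Q_T^2\,\gamma\,\omega(2\gamma)$.
	Let $\lambda>0$. We use $b/g_p \le \sigma_p$ and Lemma~\ref{lem:valley} where $g_p \le \lambda$, and $b/g_p \le b/\lambda$ elsewhere. This yields
	\begin{align*}
		\int_{T \cap \{g_p>0\}} \frac{b}{g_p}\,dy \le s^{d-1}\gamma\lambda + \frac{Q_T^2\,\gamma\,\omega(2\gamma)}{\lambda}.
	\end{align*}
	The infimum of the right side over $\lambda$ is $2\gamma Q_T\sqrt{s^{d-1}\omega(2\gamma)}$.
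	Summing over $T$ and using (\ref{eq:cubes}), we obtain
	\begin{align*}
		\int_{\{g_p>0\}} \frac{h_p}{g_p}\,dy \le 4B_0\,\gamma\sqrt{s^{d-1}\omega(2\gamma)}\;\|p\|.
	\end{align*}
	Since $\vol(N_\gamma) \ge \vol(K)$, the claim holds with $B = 4B_0s^{(d-1)/2}/\vol(K)$.
\end{proof}

The shape of $K$ enters only through the flatness.

\begin{Lemma}\label{lem:flat}
	\begin{enumerate}
		\item If the points of $\partial K$ that lie in no facet have positive area, then some patch satisfies $\omega(t) \to 0$ as $t \to 0$.
		\item If the curved points have positive area, then some patch satisfies $\omega(t) \le B_1t^{(d-1)/2}$ for all $t>0$, with a constant $B_1$.
	\end{enumerate}
\end{Lemma}

\begin{proof}
	1) By Lemma~\ref{lem:patch}, there is a patch whose set $E$ meets no facet.
	Suppose that $\omega(t)$ does not tend to zero.
	Then there are $\varepsilon>0$, numbers $t_j \to 0$ and supporting hyperplanes $H_j$ such that the sets $E_j = \{z \in E \mid \operatorname{dist}(z,H_j) \le t_j\}$ satisfy $\operatorname{area}(\pi(E_j)) \ge \varepsilon$.
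	After passing to a subsequence, the outer unit normals of $H_j$ converge to that of a supporting hyperplane $H$, and $\operatorname{dist}(\cdot,H_j) \to \operatorname{dist}(\cdot,H)$ uniformly on $K$.
	For each $\eta>0$, the set $\{z \in E \mid \operatorname{dist}(z,H) \le \eta\}$ thus contains $E_j$ for large $j$.
	Letting $\eta \to 0$ gives $\operatorname{area}(\pi(E \cap H)) \ge \varepsilon$.
	So $K \cap H$ is a facet that meets $E$, which is a contradiction.

	2) For a positive integer $R$, consider the curved points at which the inner ball can be chosen with radius $1/R$ and the outer ball with radius $R$.
	These sets are compact, and their union is the set of all curved points.
	One of them has positive area, and we choose a patch with $E$ inside it.

	Let $H$ be a supporting hyperplane with outer unit normal $\nu$, and let $z,z' \in E$ be within distance $t$ of $H$.
	The two balls at $z$ have the same outer unit normal $\nu_z$ there.
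	The point $z+(\nu-\nu_z)/R$ lies in the inner ball and hence in $K$. Therefore $\langle \nu,\nu-\nu_z\rangle \le Rt$, that is,
	\begin{align*}
		\abs{\nu-\nu_z} \le w, \qquad \text{where } w = \sqrt{2Rt}.
	\end{align*}
	Since $z'$ lies in the outer ball and $\langle \nu,z-z'\rangle \le t$, we have
	\begin{align*}
		\abs{z-z'}^2 \le 2R\langle \nu_z,z-z'\rangle \le w^2+2Rw\abs{z-z'}.
	\end{align*}
	It follows that $\abs{z-z'} \le (2R+1)w$.
	Thus every set in the definition of $\omega(t)$ has diameter at most $(2R+1)\sqrt{2Rt}$, which proves the claim.
\end{proof}

For example, let $K$ be the unit disc and let $E$ be a short arc.
The collar has area of order $\gamma$, but a separated disc can overlap only a part of it of area $\mathcal{O}(\gamma^{3/2})$, and the conflict rate is $\mathcal{O}(\gamma^{5/4})$.
For a square, in contrast, a single neighbor can cover the entire collar over a side.

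We can now prove the main result of this paper.

\begin{Theorem}\label{the:main}
	Let $K \subset \R^d$, $d \ge 2$, be a convex body.
	In each of the two cases below, there are a constant $D$ and numbers $\varepsilon_k$, depending only on $K$, such that for all $k \ge 1$ and $L>0$ every zero error code $C \subset [0,L]^{dk}$ satisfies
	\begin{align}\label{eq:main}
		\abs{C} \le \varepsilon_k\, \frac{(L+D)^{dk}}{\vol(K)^k}.
	\end{align}
	In particular, $\delta_k(K) \le \varepsilon_k$.
	\begin{enumerate}
		\item If the points of $\partial K$ that lie in no facet have positive area, then $\varepsilon_k \to 0$.
		\item If the curved points of $\partial K$ have positive area, then
		\begin{align*}
			\varepsilon_k = 2\exp\bigl(-c\,k^{(d-1)/(d+3)}\bigr)
		\end{align*}
		for some $c = c(K)>0$.
	\end{enumerate}
\end{Theorem}

\begin{proof}
	Take the patch given by the corresponding part of Lemma~\ref{lem:flat}, and choose $D$ with $N_1 \subset [-D/2,D/2]^d$.
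	Call $\gamma \in (0,1]$ admissible for $k$ if
	\begin{align*}
		kB\gamma\sqrt{\omega(2\gamma)} \le 1/2.
	\end{align*}
	Since $\omega \le a$, all sufficiently small $\gamma$ are admissible.
	Put $c_0 = \ln(1+a/\vol(K))>0$.
	By Lemma~\ref{lem:patch} and the concavity of the logarithm, $\vol(N_\gamma) \ge \vol(K)\exp(c_0\gamma)$.
	Lemmas~\ref{lem:list} and~\ref{lem:conflict} therefore show that (\ref{eq:main}) holds with
	\begin{align*}
		\varepsilon_k = 2\exp(-c_0k\gamma_k)
	\end{align*}
	whenever $\gamma_k$ is admissible for $k$.

	1) For each fixed $\theta>0$, the number $\theta/k$ is admissible for all large $k$, because $\omega(2\theta/k) \to 0$.
	Hence we can choose admissible numbers $\gamma_k$ with $k\gamma_k \to \infty$.

	2) In this case $\gamma\sqrt{\omega(2\gamma)}$ is at most a constant times $\gamma^{(d+3)/4}$.
	Hence $\gamma_k = c_1k^{-4/(d+3)}$ is admissible for every $k$ if $c_1>0$ is small enough.
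	Then $k\gamma_k = c_1k^{(d-1)/(d+3)}$.
\end{proof}

The first case covers every strictly convex body. The second covers every $\ell_p$ ball with $1<p<\infty$.
For instance, every packing of $\mathbb{C}^k$ by translates of the polydisc has density at most $2\exp(-ck^{1/5})$.
Applied to lattice packings, this sharpens Minkowski's convex body theorem for the polydisc:
a lattice of covolume $V$ in $\mathbb{C}^k$ contains a nonzero point with $\max_i\abs{z_i}<t$ as soon as $(\pi t^2/4)^k > 2\exp(-ck^{1/5})\,V$.

%------------------------------------------------------------------------
\subsection{Converse for arbitrary error regions}\label{sec:cover}
%------------------------------------------------------------------------

The collar argument does not apply to polytopes or to a fixed finite set.
In this subsection, $K$ is any error region in any of the alphabets $\Z_q^d$, $\Z^d$ and $\R^d$.
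We assume more than a positive density: a bounded number of codes should together cover the output space.

\begin{Theorem}\label{the:cover}
	Suppose that there is an integer $m$ such that, for every $k$, the space $\A^k$ is the union of the output sets of $m$ zero error codes for $K$.
	Then $K$ tiles.
\end{Theorem}

\begin{proof}
	Denote the codes of length $k$ by $C_{k,1},\dots,C_{k,m}$.
	If $\A$ is discrete, put $Y = \A$.
	If $\A = \R^d$, only countably many symbols $x$ occur in these codes, and we obtain $Y$ by removing all the sets $x+\partial K$ from $\R^d$.
	In both cases $Y$ is dense in $\A$, and a point of $Y$ that lies in $x+K$, for a symbol $x$ of one of the codes, lies in $x+K^\circ$.

	Let $W$ be the semigroup of words over $Y$, and take $e$ from Theorem~\ref{the:idempotent}.
	The $m$ sets $W \cap \bigcup_k (C_{k,j}+K^k)$ cover $W$, so one of them belongs to $e$.
	Call it $U$, and fix the corresponding index $j$.
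	For $v \in U$ of length $k$, there is exactly one codeword $\phi(v) \in C_{k,j}$ with $v \in \phi(v)+K^k$.
	This decoder has the following property.
	\begin{itemize}
		\item[$(*)$] If the $i$-th letter of $v \in U$ is replaced by a letter of $Y$ that lies in $\phi(v)_i+K^\circ$, then the new word belongs to $U$ and is decoded to the same codeword.
	\end{itemize}

	We extend the decoder to ultrafilters.
	Let $p,r \in \beta W$ and $y \in Y$ satisfy $U \in pyr$, and write $\abs{w}$ for the length of a word $w$.
	Whenever $wyw' \in U$, the symbol $\phi(wyw')_{\abs{w}+1}$ lies in the compact set $y-K$.
	It therefore has a limit along the product of the two ultrafilters.
	That is, there is a unique point $\Phi(p,y,r) \in y-K$ such that, for each neighborhood $O$ of this point,
	\begin{align*}
		\forall^p w\; \forall^r w' : \quad wyw' \in U \ \text{ and } \ \phi(wyw')_{\abs{w}+1} \in O.
	\end{align*}

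	Property $(*)$ has two consequences.
	First, suppose that $y' \in Y$ lies in $\Phi(p,y,r)+K^\circ$.
	Taking $O = y'-K^\circ$, we see that $\forall^p w\,\forall^r w'$ the word $wy'w'$ lies in $U$ and $\phi(wy'w') = \phi(wyw')$. Hence
	\begin{align}\label{eq:same}
		\Phi(p,y',r) = \Phi(p,y,r).
	\end{align}
	Second, suppose in addition that $p = p_1y_0p_2$ with $p_1,p_2 \in \beta W$ and $y_0 \in Y$.
	The same statement then reads
	\begin{align*}
		\forall^{p_1} w_1\; \forall^{p_2} w_2\; \forall^r w' : \quad \phi(w_1y_0w_2y'w') = \phi(w_1y_0w_2yw').
	\end{align*}
	Looking at position $\abs{w_1}+1$, we obtain
	\begin{align}\label{eq:other}
		\Phi(p_1,y_0,p_2y'r) = \Phi(p_1,y_0,p_2yr).
	\end{align}

	For $y \in Y$, let $\bar{y}$ be the inverse of $eye$ in the group $e(\beta W)e$.
	Since $e\bar{y} = \bar{y}e = \bar{y}$, we have
	\begin{align}\label{eq:inverse}
		ey\bar{y} = e, \qquad \bar{y}ye = e.
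	\end{align}
	In particular $U \in ey\bar{y}$, and we can define
	\begin{align*}
		\tau(y) = \Phi(e,y,\bar{y}) \in y-K.
	\end{align*}
	We claim that, for $y,z \in Y$,
	\begin{align}\label{eq:claim}
		z \in \tau(y)+K^\circ \quad\Longrightarrow\quad \tau(z) = \tau(y).
	\end{align}
	Indeed, (\ref{eq:same}) with $p = e$, $r = \bar{y}$ and $y' = z$ gives $\Phi(e,z,\bar{y}) = \tau(y)$.
	We may also write $p = e$ as $ez\bar{z}$, and then (\ref{eq:other}) gives
	\begin{align*}
		\Phi(e,z,\bar{z}z\bar{y}) = \Phi(e,z,\bar{z}y\bar{y}).
	\end{align*}
	By (\ref{eq:inverse}), we have $\bar{z}z\bar{y} = (\bar{z}ze)\bar{y} = \bar{y}$ and $\bar{z}y\bar{y} = \bar{z}(ey\bar{y}) = \bar{z}$.
	So the left side is $\tau(y)$ and the right side is $\tau(z)$, which proves (\ref{eq:claim}).

	Put $P = \{\tau(y) \mid y \in Y\}$.
	If $\tau(y)+K^\circ$ and $\tau(y')+K^\circ$ intersect, their intersection contains some $z \in Y$, and (\ref{eq:claim}) gives $\tau(y) = \tau(z) = \tau(y')$.
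	Thus $P$ is a zero error code of length one.
	In particular, $P$ has finitely many points in each bounded set, so $P+K$ is closed.
	Since $P+K$ contains the dense set $Y$, it equals $\A$. Hence $P$ is a perfect code.
\end{proof}

A block code over $\Z_q^d$ that meets the sphere packing bound exactly yields a perfect code by slicing.
This argument fails for trellis codes, which can attain the sphere packing rate while losing a constant number of bits at every length.
Theorem~\ref{the:cover} handles them.

\begin{Definition}
	A {\em trellis} over $\Z_q^d$ is a finite directed multigraph whose edges are labeled by elements of $\Z_q^d$.
	It is a {\em zero error trellis} for $K$ if any two distinct paths with the same length, initial state and final state carry separated labels at some step.
	Its {\em growth rate} is the spectral radius $\mu$ of its adjacency matrix.
\end{Definition}

\begin{Cor}\label{cor:trellis}
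	Let $K \subset \Z_q^d$ be an error region.
	A zero error trellis with growth rate $\mu \ge q^d/\abs{K}$ exists if and only if $K$ tiles $\Z_q^d$.
\end{Cor}

\begin{proof}
	A perfect code gives such a trellis with a single state.
	Conversely, take such a trellis with $m$ states.
	The paths of length $k$ between two given states form a zero error code.
	Let $V_k$ be the union of the output sets of these $m^2$ codes.
	There are at least $\mu^k$ paths of length $k$, so one of the codes has at least $\mu^k/m^2$ words. Hence
	\begin{align*}
		\abs{V_k} \ge \frac{\mu^k\abs{K}^k}{m^2} \ge \frac{q^{dk}}{m^2}.
	\end{align*}
	Cutting a path into $t$ pieces of length $k$ shows that $\abs{V_{kt}} \le \abs{V_k}^t$.
	Therefore $\abs{V_k} \ge q^{dk}m^{-2/t}$ for every $t$, and $V_k$ is the whole space.
	Theorem~\ref{the:cover} now applies.
\end{proof}

For example, let $K$ be a Lee sphere of radius $t$, and let $q \ge 2t+1$.
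A tiling of $\Z_q^d$ by $K$ lifts to a tiling of $\Z^d$.
So no zero error trellis attains the sphere packing rate when $d \ge 3$ and $t$ is large in terms of $d$~\cite{golomb1970,horak2018}.
Granting the main theorem of the preprint~\cite{chen2026}, the same holds for all $d \ge 3$ and $t \ge 2$.

%------------------------------------------------------------------------
\subsection{Expression for multilevel alphabets}\label{sec:expression}
%------------------------------------------------------------------------

Finally, we translate Theorem~\ref{the:main} into a bound for the confusion graph.

\begin{Theorem}\label{the:multilevel}
	Let $K \subset \R^d$, $d \ge 2$, be a convex body with $0 \in K^\circ$ whose curved points have positive area.
	There are positive constants $c'$, $B'$ and $r_0$, depending only on $K$, with the following property.
	For all $n,k \ge 1$ and $r \ge 2r_0$, the confusion graph $G$ of the $(K,r,n)$-channel satisfies
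	\begin{align*}
		\log_2\alpha(G^k) \le k\log_2\frac{n^d}{\abs{S}} - c'k^{(d-1)/(d+3)} + 1 + B'k\left(\frac{1}{r}+\frac{r}{n}\right).
	\end{align*}
\end{Theorem}

\begin{proof}
	Choose $r_0$ with $[-1/2,1/2]^d \subset r_0K$.
	Let $x,x'$ be inputs such that $x+(r-r_0)K$ and $x'+(r-r_0)K$ have a common point.
	Rounding this point to $\Z^d$ gives a common point of $x+S$ and $x'+S$.
	Hence an independent set of $G^k$, scaled by $1/(r-r_0)$, is a zero error code for $K$ in $[0,L]^{dk}$ with $L = n/(r-r_0)$.
	The unit cubes centered at the points of $S$ lie in $(r+r_0)K$, so $\abs{S} \le (r+r_0)^d\vol(K)$.
	By (\ref{eq:main}),
	\begin{align*}
		\alpha(G^k) \le \varepsilon_k\left(\frac{n^d}{\abs{S}}\right)^k\left(1+\frac{Dr}{n}\right)^{dk}\left(\frac{r+r_0}{r-r_0}\right)^{dk}.
	\end{align*}
	Since $(r+r_0)/(r-r_0) \le 1+4r_0/r$, taking logarithms proves the claim.
\end{proof}

For each fixed $k$, the last term vanishes as $r \to \infty$ and $n/r \to \infty$, while the loss $c'k^{(d-1)/(d+3)}$ remains.
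For the NNE channel, perfect Lee codes show that no such loss occurs~\cite{nakano2017}.

%==============
\section{Conclusion}
%==============

We asked whether long zero error codes can approach the sphere packing bound when no perfect code exists.
For convex error regions in dimension $d \ge 2$ with a positively curved boundary piece, we showed that the packing density of $K^k$ is at most $2\exp(-ck^{(d-1)/(d+3)})$.
The reason is that separated symbols can overlap only a small part of a thin collar, so every zero error code tolerates a slightly larger random error.
For arbitrary error regions, we showed that a bounded number of zero error codes can cover the output space at every length only if a perfect code exists, which settles the case of finite state trellises over $\Z_q^d$.

Two questions are left open.
The first is whether the density decays exponentially for the ball, which would place its zero error capacity strictly below the sphere packing rate.
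The second is whether the density tends to zero for every polytope and every finite set that does not tile, and in particular for the Lee spheres.

\end{document}
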